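# WHERE THE PRUNING CERTIFICATE ENDS: MOMENTUM FROM REST AND BALANCED INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each group of weights is written as a gate times a vector, small-step gradient descent with weight decay certifies its deletions: from almost every start, a group removed at a limit satisfies the group lasso's optimality condition. We determine how far this guarantee extends to two starts used in practice, for full-batch training with constant parameters. For momentum $\beta$ with an empty initial buffer, the boundary is critical damping. If $\eta$ is the step and $L$ bounds the curvature on a convex region containing the run, the guarantee holds for all $C^2$ losses exactly when $\eta L\le(1-\sqrt\beta)^2$ for heavy ball, or $\eta L\le((1-\beta)/(1+\beta))^2$ for Nesterov's method. Above the threshold, a smooth convex loss on two groups produces an arbitrarily large violation with probability arbitrarily close to one. For balanced initialization and groups of at least two weights, gradient flow keeps the guarantee. Gradient descent can lose it on an open set of balanced starts, with a strongly convex loss and a step arbitrarily small relative to the curvature. All our counterexamples are tuned to the optimizer's parameters.

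## 1 INTRODUCTION

Structured pruning can be carried out by the optimizer itself. One multiplies each channel or head by a scalar gate, applies weight decay to both factors, and deletes the groups that training sends to zero (Kolb et al., 2025). Anonymous (2027) showed that with two factors these deletions can be trusted. A zero group that violates the group-lasso condition makes the limit a strict saddle, and gradient descent avoids strict saddles from almost every start. Their method, Certified Progressive Gating (CPG), rests on this *certificate*. They propose extending it to momentum.

The difficulty lies in the words "almost every start". Momentum is normally started with an empty buffer, and such states form a null set in its state space. CPG also starts with each gate equal to the norm of its vector, which is another null set. A theorem that discards a null set says nothing about either choice. We show that both gaps contain real failures.

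The mechanism for momentum is overshoot. A ball released from rest in a bowl has velocity proportional to its initial displacement. If the bowl turns into a hill at the right moment, the ball has exactly the speed needed to stop at the top, *whatever its initial displacement was*. This is possible precisely when the bowl is underdamped. In a gated network, one growing group can time the change for another.

**Our contributions.** All results concern exact gradients and constant parameters. *First*, we prove that heavy ball and Nesterov's method, started from rest, almost surely avoid strict saddles up to critical damping (Theorem 1). This extends the certificate to that range (Corollary 1). *Second*, we show that the threshold cannot be raised, even for convex losses on two gated groups, when curvature is measured on a convex region containing the run (Theorem 2). Under the more conservative curvature constant of Anonymous (2027), it is optimal up to a constant factor as $\beta\to1$. *Third*, we show that balanced initialization separates gradient flow from gradient descent (Theorems 3 and 4). In particular, the almost-sure certificate is false for the initializer that CPG uses.

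## 2 RELATED WORK

**Two-factor parametrizations** of sparse penalties and their strict saddles are studied by Hoff (2017), Poon & Peyré (2021; 2023) and Kolb et al. (2025). **Saddle avoidance** for gradient descent is due to Lee et al. (2016; 2019), and Du et al. (2017) show that escape can take exponential time. O'Neill & Wright (2019) and Sun et al. (2019) apply the stable-manifold argument to heavy ball, where it yields a null set of *pairs* of consecutive iterates. **Critical damping** is classical for quadratics (Polyak, 1964; O'Donoghue & Candès, 2015). Kovachki & Stuart (2021) relate small-step momentum to a first-order system through an invariant manifold. Heavy ball can also cycle on designed convex functions (Lessard et al., 2016; Goujaud et al., 2023), and we borrow from such examples the device of prescribing gradients near the points visited. **Balancedness** is preserved by gradient flow but only approximately by gradient descent (Du et al., 2018; Li et al., 2023).

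*Our position.* We know of no earlier sharp condition for saddle avoidance from rest, and of no earlier failure of the certificate from an open set of balanced vector-valued starts. The invariant cones, shooting argument and method of characteristics used below are standard tools.

## 3 THE CERTIFICATE FROM A NULL SET OF STARTS

### 3.1 Setup: gating, certificates and momentum

The weights are partitioned into cells $g$. Each cell has a gate $c_g$ and a carrier $v_g$, with $w_g=c_gv_g$ and $\omega_g=(c_g,v_g)$. For a loss $\mathcal L_0\in C^2$ and $\lambda>0$, the objective is

$$\mathcal L_\lambda(\omega)=\mathcal L_0(w)+\tfrac\lambda2\|\omega\|^2 .$$

We call $h_g=-\nabla_{w_g}\mathcal L_0$ the *field* on the cell and $\|h_g\|/\lambda$ its *certificate ratio*. A cell is *removed* if $\omega_g=0$, and the removal is *certified* if its ratio is at most one. A run *fails* if it converges to a point with an uncertified removal. The Hessian block of a removed cell has least eigenvalue $\lambda-\|h_g\|$. A failing run therefore converges to a *strict saddle*, meaning a critical point whose Hessian has a negative eigenvalue.

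Suppose $\mathcal L_0$ is bounded below, and fix a nonempty sublevel set $\mathcal S$ of $\mathcal L_\lambda$. Let $R=\sup_{\mathcal S}\|\omega\|$, and let $L_\nabla$ be a Lipschitz constant of $\nabla\mathcal L_\lambda$ on $\{\|\omega\|\le3R\}$. Corollary 1 of Anonymous (2027) says that gradient descent with $\eta L_\nabla<1$ fails only on a null set of starts in $\mathcal S$.

*Momentum from rest*, with $0<\beta<1$, is the iteration

$$\omega_{t+1}=\omega_t+\beta(\omega_t-\omega_{t-1})-\eta\nabla\mathcal L_\lambda(\tilde\omega_t),\qquad \tilde\omega_t=\omega_t+\nu(\omega_t-\omega_{t-1}),\qquad \omega_{-1}=\omega_0. \tag{1}$$

A tilde always denotes the *query point*, where the gradient is evaluated. We treat two methods, each with a threshold $\tau$ and a rate $\rho$.

| Method | $\nu$ | $\tau$ | $\rho$ |
|---|---|---|---|
| Heavy ball | $0$ | $(1-\sqrt\beta)^2$ | $\sqrt\beta$ |
| Nesterov | $\beta$ | $((1-\beta)/(1+\beta))^2$ | $2\beta/(1+\beta)$ |

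In both cases $(1-\beta)^2/4\le\tau\le(1-\beta)^2$. A coordinate $p$ whose partial derivative at step $t$ is $a_t\tilde p_t$ obeys

$$p_{t+1}=A(a_t)p_t-B(a_t)p_{t-1},\qquad A(a)=1+\beta-\eta a(1+\nu),\quad B(a)=\beta-\eta a\nu. \tag{2}$$

We call $a_t$ its *stiffness*. At $\eta a=\tau$ we have $A=2\rho$ and $B=\rho^2$, so the characteristic roots coincide. This is critical damping.

### 3.2 Up to critical damping: the certificate survives

**Theorem 1 (Saddle avoidance from rest).** *Let $F\in C^2(\mathbb R^d)$ satisfy $\nabla^2F\preceq LI$ on a convex set $U$, and run (1) on $F$ with $\eta L\le\tau$. The starts whose query points stay in $U$ and whose run converges to a strict saddle form a Lebesgue-null set.*

**Corollary 1 (Certified pruning with momentum).** *Let $\mathcal L_0$ be $C^2$ and bounded below. If $\eta L_\nabla\le\tau$, momentum from rest fails only on a null set of starts in $\mathcal S$.*

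Up to critical damping, the distance between two runs retains at least a fraction $\rho$ of its value at each step. Approaching a saddle along a direction of negative curvature would require faster contraction. All proofs are in Appendix A.

### 3.3 Beyond critical damping: the certificate fails

**Lemma 1 (Stopping at the top).** *Let $\tau<\eta\Lambda<1$, $0<\kappa\le\Lambda$ and $N=\lceil\pi/\sqrt{\eta\Lambda-\tau}\,\rceil$. There are stiffnesses $a_i\in[-\kappa,\Lambda]$, with $a_0=0$ and $a_i=-\kappa$ for all $i\ge3N$, such that every solution of (2) from rest tends to zero. They satisfy $|a_{i+1}-a_i|\le2\Lambda/N$ and have total variation at most $3\Lambda$.*

**Example 1 (A whole disk converges to strict saddles).** *If $\eta L>\tau$, there is a $C^\infty$ function on $\mathbb R^2$, bounded below and with globally $L$-Lipschitz gradient, on which (1) converges to a strict saddle from every start in the unit disk.*

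The example uses one coordinate as a clock that plays the sequence of Lemma 1 to the other. A gated network has no such free coordinate. A gated cell grows from a random size, so it keeps time with a random phase. The next theorem handles this while keeping the loss convex.

**Theorem 2 (Sharpness for convex losses).** *Fix $\eta$, $\beta$, either method, $\Gamma\ge5$ and $\delta\in(0,1)$. Fix a partition with at least two cells, and an initial distribution under which $c_1+v_{1,1}\ne0$ almost surely.*

*(a) For every $L>\tau/\eta$ there are $\lambda>0$, a convex $C^\infty$ loss bounded below, and an open convex set $U$ on which $\|\nabla^2\mathcal L_\lambda\|\le L$, with the following property. With probability at least $1-\delta$, the iterates and query points stay in $U$, and the run converges to a point where cell 2 is removed with certificate ratio $\Gamma$.*

*(b) If $2\tau<1$, the same failure can be obtained with probability at least $1-\delta$ from starts in a sublevel set for which $\eta L_\nabla\le C(\delta,\Gamma)(1-\beta)^2$.*

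The distribution may be any absolutely continuous law. By part (b), for $\beta$ close to one the failure occurs well inside the range $\eta L_\nabla<1$ that protects gradient descent. At $\beta=0.9$, the threshold in part (a) is about $0.0026$ for heavy ball and $0.0028$ for Nesterov's method.

## 4 BALANCED INITIALIZATION: FLOW AND DESCENT PART WAYS

CPG draws $w$ and starts from its *balanced lift*, $c_g=\|w_g\|^{1/2}$ and $v_g=w_g/c_g$. In this section, "almost every" and "open" refer to $w$.

Cells with a single weight must be set aside. If such a weight starts negative, then $c_g+v_g=0$ forever, and no gradient can make the weight positive. A larger cell is able to turn around.

**Theorem 3 (Balanced gradient flow certifies).** *Let $\mathcal L_0\in C^2$. For almost every $w$, if gradient flow from the balanced lift of $w$ converges, then every removed cell with at least two weights is certified.*

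**Theorem 4 (Balanced gradient descent need not).** *Fix $\eta>0$, $\epsilon\in(0,1)$, $\Gamma>1$ and a single cell of size at least two. For every sufficiently small $\lambda>0$ there are a strongly convex $C^\infty$ loss and a nonempty open set of $w$ from whose balanced lifts gradient descent converges to $\omega=0$, with certificate ratio $\Gamma$. These starts lie in a sublevel set with $\eta L_\nabla\le\epsilon$. The loss is an arbitrarily $C^2$-small perturbation of a quadratic.*

The failure thus has positive probability under a Gaussian draw of $w$. Gradient flow stays on the cone of balanced points, which meets the saddle's stable set in a null set. Discrete steps leave the cone slightly. When the loss contracts transverse directions for long enough, this drift can place a whole patch of the cone inside the stable set.

## 5 CONCLUSION

For momentum from rest with constant parameters, the depth-two certificate extends up to critical damping and, in the worst case, no further. From balanced starts on cells of at least two weights, it holds for gradient flow but not for gradient descent. Rescaling $(c_g,v_g)$ to $(s_gc_g,v_g/s_g)$, with independent absolutely continuous $s_g>0$, repairs the second problem for an absolutely continuous $w$ and leaves the network function unchanged. CPG's explicit gradient check detects every failure constructed here, so it cannot be dropped on the strength of saddle avoidance.

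Our losses are tuned exactly, and we do not claim that such failures are typical. We leave open whether exactly quadratic losses can fail, and what happens under minibatch noise or adaptive optimizers.

## A FULL PROOFS

### A.1 Two supporting lemmas

The characteristic polynomial of (2) is

$$\pi_a(z)=(z-1)(z-\beta)+\eta a\big((1+\nu)z-\nu\big).$$

For $a\le0$, write $z_-(a)<z_+(a)$ for its roots, so that $z_+(0)=1$. For a solution of (2), put $r_t=p_t/p_{t-1}$.

**Lemma 2 (Scalar modes).**

1. *If $a<0$, then $0<z_-(a)<\rho<1<z_+(a)$.*
2. *If $0<a_{\min}\le a_t\le\tau/\eta$ and $r_0=1$, then $\rho\le r_t\le1-\eta a_{\min}$ for $t\ge1$.*
3. *If $-\mu\le a_t\le-\mu'\le0$ and $r_0\in[z_+(-\mu'),z_+(-\mu)]$, then $r_t$ stays in this interval, and $|p_t|$ and $|\tilde p_t|$ are nondecreasing.*

*Proof.* Note that $(1+\nu)\rho>\nu$. For $a<0$ we have $\pi_a(0)>0$, $\pi_a(\rho)<\pi_{\tau/\eta}(\rho)=0$ and $\pi_a(1)<0$. This gives part 1.

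The ratios obey $r_{t+1}=A(a_t)-B(a_t)/r_t$. For $r\ge\rho$ and $\eta a<1$, this expression increases in $r$ and decreases in $a$. Its fixed points are the characteristic roots, and its value at $r=1$ is $1-\eta a$. The bounds in parts 2 and 3 follow by induction.

In part 3 take $p_0>0$. The increments $d_t=p_t-p_{t-1}$ satisfy $d_{t+1}\ge\beta d_t\ge0$, so $\tilde p_{t+1}-\tilde p_t=(1+\nu)d_{t+1}-\nu d_t\ge0$. ∎

**Lemma 3 (Standard cone estimate).** *Let $\Pi$ be the spectral projection of a matrix $\mathcal A$ for the eigenvalues of modulus greater than one. For each $\theta>0$ there is $\epsilon>0$ such that every bounded solution of $Z_{t+1}=(\mathcal A+E_t)Z_t$ with $\|E_t\|\le\epsilon$ satisfies $\|\Pi Z_0\|\le\theta\|Z_0\|$.*

*Proof.* Choose norms in which $\mathcal A$ expands the range of $\Pi$ by at least $a>1$ and has norm less than $a$ on its kernel. Fix $\theta'>0$. For small $\epsilon$, the cone $\|\Pi Z\|\ge\theta'\|Z-\Pi Z\|$ is invariant, and $\|\Pi Z\|$ grows geometrically in it. A nonzero bounded solution therefore starts outside this cone. Take $\theta'$ small enough. ∎

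### A.2 Proof of Theorem 1 and Corollary 1

*Runs cannot merge quickly.* Let $D_t$ be the difference of two runs whose query points stay in $U$. The difference of their gradients is $H_t\tilde D_t$, where the averaged Hessian $H_t$ is symmetric and $\eta H_t\preceq\tau I$. For heavy ball and Nesterov's method respectively,

$$D_{t+1}=((1+\beta)I-\eta H_t)D_t-\beta D_{t-1},\qquad D_{t+1}=(I-\eta H_t)\big((1+\beta)D_t-\beta D_{t-1}\big).$$

In either case the triangle inequality gives $\|D_{t+1}\|\ge2\rho\|D_t\|-\rho^2\|D_{t-1}\|$. Since $D_{-1}=D_0$, induction yields

$$\|D_t\|\ge\rho\|D_{t-1}\|\qquad(t\ge0). \tag{3}$$

*Near a saddle.* Fix a strict saddle and a unit eigenvector $e$ of its Hessian with eigenvalue $a<0$. Let $\mathcal A$ be the linearization of (1) there, acting on pairs $(D_t,D_{t-1})$. The functional $\langle e,D_t-z_-(a)D_{t-1}\rangle$ is a left eigenvector of $\mathcal A$ with eigenvalue $z_+(a)>1$, so it vanishes on $\ker\Pi$.

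By Lemma 3, for each $\theta>0$ there is an open ball $V$ about the saddle with the following property. If both runs and their query points stay in $V$ from time $T-1$ on, then

$$|\langle e,D_T\rangle|\le z_-(a)\|D_{T-1}\|+\theta\big(\|D_T\|+\|D_{T-1}\|\big)\le\Big(\frac{z_-(a)+\theta}{\rho}+\theta\Big)\|D_T\|.$$

By Lemma 2(1), we can fix $\theta$ so that the last coefficient is some $\theta_1<1$. By (3), the projection of $D_T$ onto $e^\perp$ then has norm at least $\sqrt{1-\theta_1^2}\,\rho^T\|D_0\|$.

The starts of such runs are therefore a Lipschitz image of a subset of $e^\perp$, and form a null set. Countably many balls $V$ cover all strict saddles. A union over these balls and over $T$ proves the theorem.

*The corollary.* It suffices to keep the query points in the ball of radius $3R$. Both methods satisfy $\tau(1+\nu)\le1-\beta$. Suppose $\omega_{t-1},\omega_t\in\mathcal S$. Then $\|\tilde\omega_t\|\le3R$. Comparison with a global minimizer, which lies in $\mathcal S$, gives $\|\nabla\mathcal L_\lambda(\tilde\omega_t)\|\le2R(1+\nu)L_\nabla$. Hence

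$$\|\omega_{t+1}\|\le R+2\beta R+2R\tau(1+\nu)\le3R.$$

Put $d_t=\omega_t-\omega_{t-1}$ and $\beta'=\beta+\tau\nu$, so that $\beta'+\tau/2\le1$. The descent lemma gives

$$\eta\big(\mathcal L_\lambda(\omega_{t+1})-\mathcal L_\lambda(\omega_t)\big)\le\beta'\|d_t\|\|d_{t+1}\|-(1-\tfrac\tau2)\|d_{t+1}\|^2\le\tfrac{\beta'}2\big(\|d_t\|^2-\|d_{t+1}\|^2\big).$$

Summing from $d_0=0$ shows that $\omega_{t+1}\in\mathcal S$, which closes the induction. ∎

### A.3 Proof of Lemma 1 and Example 1

For $\theta\in[0,1]$ and $0\le i\le3N$, set

$$a_i=\theta\Lambda\min\{i/N,\,1,\,3-i/N\}-\kappa\max\{0,\,i/N-2\},$$

and continue with $a_i=-\kappa$. The stated bounds hold for every $\theta$. Start (2) from $p_{-1}=p_0=1$, and define the continuous function

$$E(\theta)=p_{3N}-z_-(-\kappa)\,p_{3N-1}.$$

If $E(\theta)=0$, the solution decays geometrically from then on. By linearity it suffices to find such a $\theta$.

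At $\theta=0$ the sequence $p_i$ is nondecreasing by Lemma 2(3), so $E(0)>0$.

At $\theta=1$ the stiffness is $\Lambda$ for $N\le i\le2N$, and the characteristic roots have arguments $\pm\vartheta$ with $0<\vartheta<\pi/2$. For heavy ball, $\cos\vartheta=1-(\eta\Lambda-\tau)/(2\sqrt\beta)$. For Nesterov's method, $\sin^2\vartheta=(\eta\Lambda-\tau)/(1-\tau)$. In both cases $\vartheta\ge\sqrt{\eta\Lambda-\tau}$, so $N\vartheta\ge\pi$. On this stretch $p_i$ is a damped sinusoid, and hence some $p_i\le0$.

Let $\theta^*$ be the least $\theta$ with $\min_{i\le3N}p_i\le0$. At $\theta^*$ all these $p_i$ are nonnegative and one vanishes. A first zero at $i<3N$ would give $p_{i+1}=-B(a_i)p_{i-1}<0$. Thus $p_{3N}=0<p_{3N-1}$ and $E(\theta^*)<0$. The intermediate value theorem finishes the proof. ∎

*The example.* Apply the lemma with $\kappa=\Lambda<L$. Choose a smooth compactly supported $\chi$ with $|\chi''|\le1$. Let it equal $p^2/2$ on an interval containing all query points of (2) from rest with $|p_0|\le1$.

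Let $\tilde x_0<\dots<\tilde x_{3N}$ be the query points of (1) on the function $-x$, started at $0$. Choose a smooth $f$ with $0\le f''\le\Lambda$, with $f'=-1$ up to $\tilde x_{3N}+1$, and with $f'=0$ far to the right. Choose a smooth $a(\cdot)$ with values in $[-\Lambda,\Lambda]$ that is constant far to the left, equals $a_i$ near $\tilde x_i$, and equals $-\Lambda$ beyond $\tilde x_{3N}$. Put

$$F(x,p)=M^2f(x/M)+a(x/M)\chi(p).$$

As $M\to\infty$, we have $\sup\|\nabla^2F\|\le\Lambda+O(1/M)$.

For large $M$ and any start in the unit disk, $a'$ vanishes at every query point, so $x/M$ follows (1) on $f$. Its iterates and query points are nondecreasing. They are bounded, because the increments decay geometrically once $f'=0$. Meanwhile $p$ sees the stiffnesses $a_i$ and tends to zero. At the limit, $\partial_p^2F=-\Lambda$. ∎

### A.4 Proof of Theorem 2

The loss depends only on $x=w_{1,1}$ and $y=w_{2,1}$. Cell 1 is the clock. We use the orthonormal coordinates $p,n=(c_1\pm v_{1,1})/\sqrt2$, so that $x=(p^2-n^2)/2$. Define $p',n'$ likewise for cell 2. With $h_x=-\partial_x\mathcal L_0$ and $h_y=-\partial_y\mathcal L_0$, the stiffnesses of $p,n,p',n'$ are

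$$\lambda-h_x,\qquad\lambda+h_x,\qquad\lambda-h_y,\qquad\lambda+h_y.$$

Every other coordinate has stiffness $\lambda$.

**Step 1: constants.** For (a), choose $\Lambda<L$ with $\tau<\eta\Lambda\le2\tau$ and $\eta\Lambda<1$. For (b), take $\eta\Lambda=2\tau$. Set

$$\lambda=\frac{\Lambda}{\Gamma+1},\quad\kappa=(\Gamma-1)\lambda,\quad\sigma=\frac\delta8,\quad\varepsilon=\frac1{64(\Gamma+1)},\quad q=1+\varepsilon(1-\beta),\quad\Delta=\log q .$$

Since $\Gamma\ge5$, we have $3\lambda\le\tau/\eta$. Define $\mu$ by $z_+(-\mu)=q$, that is,

$$\eta\mu=(q-1)\,\frac{q-\beta}{(1+\nu)q-\nu}. \tag{4}$$

This lies between $\varepsilon(1-\beta)^2$ and $2\varepsilon(1-\beta)^2$, so $\varepsilon\Lambda/2\le\mu\le\lambda/8$.

Take $N$ and $(a_i)$ from Lemma 1. Write $-a_i=s_i^+-s_i^-$, where $s_i^+$ and $s_i^-$ accumulate the upward and downward increments of $-a_i$, starting from zero. Put

$$X=e^{14N\Delta},\qquad\zeta=\min\Big\{\frac{\sigma\varepsilon}{24},\frac{\sigma N\Delta}{16X}\Big\},\qquad\mu_i=\mu-\zeta(s_i^++s_i^-).$$

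**Step 2: a nominal clock.** Let $P_i$ solve (2) with stiffnesses $-\mu_i$, from $(P_{-1},P_0)=(1/q,1)$. By Lemma 2(3), its ratios $r_i$ lie in $[q',q]$, where $q'=z_+(-\mu+3\zeta\Lambda)$. The fraction in (4) increases with $q$, so

$$q-q'\le(q-1)\,3\zeta\Lambda/\mu\le\sigma\Delta/2.$$

Set $\xi_i=\log(\tilde P_i/\tilde P_0)$. We have $\log\tilde P_i=\log P_i+\log(1+\nu-\nu/r_i)$, and the last term is 1-Lipschitz in $\log r_i\ge0$. Therefore $|\xi_{i+1}-\xi_i-\Delta|\le\sigma\Delta$. It follows that the *plateaus*

$$J_i=\big\{\tfrac12e^{2\xi}:\ -\sigma\Delta\le\xi-\xi_i\le(1-3\sigma)\Delta\big\},\qquad0\le i\le3N,$$

lie in $(0,X]$ in increasing order, with gaps of length at least $\sigma\Delta$.

**Step 3: the loss.** Choose convex $C^\infty$ functions on $\mathbb R$ as follows.

- The derivatives $\psi_\pm'$ equal $s_i^\pm$ on $J_i$ and are constant before $J_0$ and after $J_{3N}$. Also $\psi_\pm''\le4\Lambda/(N\sigma\Delta)$.
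- The derivative $\phi'$ is $0$ up to $2X$ and $\mu_{3N}$ from $4X$ on. Also $\phi''\le\mu/X$.
- The function $\chi$ vanishes on $[-7X,7X]$. Also $\chi''\le1$, with equality outside $[-8X,8X]$.

Define

$$\mathcal L_0=-(\lambda+\mu)x-\lambda y+\zeta\psi_+(x-y/\zeta)+\zeta\psi_-(x+y/\zeta)+\phi(x)+\Lambda\chi(x)+\Lambda\chi(y).$$

This loss is convex, smooth and bounded below. Where the $\chi$ terms vanish, $h_x\in[\lambda,\lambda+\mu]$. If both arguments $x\mp y/\zeta$ lie in $J_i$, then exactly

$$h_x=\lambda+\mu_i,\qquad h_y=\lambda-a_i. \tag{5}$$

Consider the segment on which $p^2/2\le6X$ and all other coordinates vanish. There $\nabla^2\mathcal L_\lambda$ is diagonal. Its $p$-entry is $\lambda-h_x+2x\,\partial_x^2\mathcal L_0$. This lies in $[-\mu,\Lambda]$, by the choice of $\zeta$ and because $8\mu\le\Lambda$.

In each gap only one of $\psi_\pm'$ varies, so $|h_y|\le\Gamma\lambda$ on the segment. The other diagonal entries are thus also at most $\Lambda$ in absolute value. For (a), let $U$ be an open convex neighborhood of the segment on which the Hessian has norm at most $L$.

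**Step 4: the run.** Consider a start with $\|\omega_0\|\le r$ and $p_0\ne0$. The constants above are fixed, and all error terms below are uniform as $r\to0$.

Under the constant stiffness $-\mu$, the solution from rest satisfies $\tilde p_t=C_0p_0q^t(1+o(1))$ as $t\to\infty$, for a constant $C_0>0$. Define the integer $t_0$ and the *phase* $\varphi$ by

$$\varphi=\log|C_0p_0|+t_0\Delta\in[0,\Delta).$$

Then $t_0\to\infty$ as $r\to0$. Assume $\varphi\le(1-4\sigma)\Delta$. We claim that, for small $r$, both arguments of $\psi_\pm$ at the query point lie:

- below the right end of $J_0$ for $t\le t_0$;
- in $J_i$ at time $t_0+i$, for $0\le i\le3N$;
- above the left end of $J_{3N}$ afterwards.

We also claim that the $\chi$ terms never act. The proof is by induction on time. The estimates below use the claims only at earlier steps.

*Coordinates other than $p$.* The coordinate $n$ and the unused coordinates have stiffness in $[\lambda,3\lambda]$, and decay by Lemma 2(2). The coordinate $p'$ has stiffness zero until $t_0$, so it is still at rest then. By (5) it next sees the sequence of Lemma 1, and tends to zero.

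The coordinate $n'$ decays until $t_0$, and changes by a bounded linear map over the next $3N$ steps. It then has constant stiffness $\Lambda$, whose characteristic roots have modulus $\sqrt{B(\Lambda)}<1$. All these coordinates are therefore $O(r)$ and tend to zero. In particular, both arguments of $\psi_\pm$ equal $\tilde p_t^2/2+O(r^2)$.

*The clock.* At time $t_0$ we have $(p_{t_0-1},p_{t_0})=\pm e^\varphi(P_{-1},P_0)/\tilde P_0+o(1)$. By (5),

$$\log|\tilde p_{t_0+i}|=\varphi+\xi_i+o(1)\qquad(0\le i\le3N).$$

The assumption on $\varphi$ leaves a margin of $\sigma\Delta$ at both ends of each plateau, which absorbs the errors. The claims for earlier and later times follow because $|\tilde p_t|$ is nondecreasing, by Lemma 2(3).

Suppose $\tilde p_t^2/2$ first reaches $5X$ at time $T$. From then on $p$ has stiffness zero, so its increments decay by the factor $\beta$. All subsequent iterates and query points have size at most

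$$\Big(1+\frac{q-1}{1-\beta}\Big)|p_{T-1}|\le(1+\varepsilon)\sqrt{10X}<\sqrt{12X}.$$

This closes the induction and, for small $r$, keeps the run in $U$. The sequence $|p_t|$ is monotone and bounded, so the run converges. At the limit, cell 2 is removed and $h_y=\lambda+\kappa=\Gamma\lambda$.

**Step 5: the probability.** Replacing $\mathcal L_0(w)$ by $S^2\mathcal L_0(w/S^2)$ multiplies all runs by $S$. It preserves fields and Hessians of $\mathcal L_\lambda$ at corresponding points.

Choose $S_0$ with $\Pr(\|\omega_0\|\le rS_0)\ge1-\delta/2$, and draw $\log S$ uniformly from $[\log S_0,\log S_0+\Delta]$. For each start with $p_0\ne0$, the phase of $\omega_0/S$ is uniform. It violates the assumption of Step 4 with probability $4\sigma=\delta/2$. By Fubini's theorem, some fixed $S$ gives failure with probability at least $1-\delta$. This proves (a).

**Step 6: the global constant.** When $\eta\Lambda=2\tau$, the product $N\Delta$ lies between positive constants depending only on $\Gamma$. Hence $X$ and $1/\zeta$ are bounded in terms of $\delta$ and $\Gamma$. Before rescaling, each of

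$$\sup\|\nabla^2\mathcal L_0\|,\qquad\|\nabla\mathcal L_0(0)\|,\qquad\mathcal L_0(0)-\inf\mathcal L_0$$

is then at most $C\Lambda$, where $C$ denotes constants depending only on $\delta$ and $\Gamma$.

The sublevel set at height $\mathcal L_\lambda(0)+\lambda$ contains the starts of Step 4 for small $r$, and has $R\le C$. Thus $L_\nabla\le C\Lambda$, which gives $\eta L_\nabla\le C(1-\beta)^2$. Rescaling preserves this bound. ∎

### A.5 Proof of Theorem 3

Write a balanced cell as $\omega_g=c_g(1,u_g)$, with $c_g>0$ and $\|u_g\|=1$. Gradient flow becomes

$$\dot c_g=c_g(\langle h_g,u_g\rangle-\lambda),\qquad\dot u_g=h_g-\langle h_g,u_g\rangle u_g .$$

Hence the manifold $\mathcal B$ of balanced points with positive gates is invariant. It is diffeomorphic to $\{w:w_g\ne0\text{ for all }g\}$.

Fix a cell $g$ of size at least two. Suppose the flow converges to $\hat\omega$, where $g$ is removed and has field $He$, with $\|e\|=1$ and $H>\lambda$. The quantity $s=\langle u_g,e\rangle$ obeys $\dot s=H(1-s^2)+o(1)$, so it tends to $1$ or $-1$. The first case would make $c_g$ grow. Therefore $u_g\to-e$.

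Regard the equations as a $C^1$ system in $(\omega_{-g},c_g,u_g)$, with the other cells $\omega_{-g}$ unconstrained, $c_g\in\mathbb R$, and $u_g$ in a chart of the sphere. The run converges to the equilibrium $(\hat\omega_{-g},0,-e)$. Since $c_g=0$ there, every variation of $u_g$ alone is an eigenvector of the linearization, with eigenvalue $H>0$.

Apply Lemma 3 to the time-one map. Two distinct points whose orbits stay in a small closed neighborhood of the equilibrium cannot differ in $u_g$ alone. The set of such points is closed, and meets each $u_g$-fiber of $\mathcal B$ at most once. The fibers have positive dimension, so this set is null in $\mathcal B$ by Fubini's theorem.

The flow maps are local diffeomorphisms of $\mathcal B$, so the preimages of this set are also null. A countable union over cells, integer times and neighborhoods covering these equilibria completes the proof. ∎

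### A.6 Proof of Theorem 4

First let the cell have size two, with $w=(x,y)$ and $\omega=(c,v,z)$. Put $\alpha=1-\eta\lambda$, $s=c+v$ and $n=c-v$. One step in the field $(h_1,h_2)$ is

$$s^+=(\alpha+\eta h_1)s+\eta h_2z,\qquad n^+=(\alpha-\eta h_1)n+\eta h_2z,\qquad z^+=\alpha z+\eta h_2c. \tag{6}$$

We begin with the quadratic

$$Q(x,y)=-\Gamma\lambda x+\tfrac\lambda8x^2+\tfrac b2y^2,\qquad\lambda\le b\le\bar b .$$

The sublevel set at height $(\Gamma+3)\lambda$ contains the balanced lifts of a neighborhood of $(-1,0)$. Since $Q\ge-2\Gamma^2\lambda$, its radius is bounded in terms of $\Gamma$, and $L_\nabla\le C(\Gamma)\bar b$. These facts persist under sufficiently $C^2$-small perturbations. Fix $\bar b>0$ with $\eta C(\Gamma)\bar b\le\epsilon$ and $\eta\bar b\le1/10$. Below, $\lambda$ is sufficiently small.

**Step 1: the stable surface.** The ray $s=z=0$, $c>0$ is invariant. From $c_0=1$, the orbit on it is

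$$c_{t+1}=(\alpha-\eta H_t)c_t,\qquad H_t=\lambda(\Gamma+c_t^2/4),$$

and it tends to the origin. The origin is a hyperbolic fixed point whose only unstable coordinate is $s$. By the stable manifold theorem (Shub, 1987), its local stable set is a smooth graph $s=\Sigma(n,z)$. The graph contains the ray and is even in $z$.

Along the ray, the iteration is a local diffeomorphism and multiplies $ds$ by a nonzero factor. Pulling back therefore gives a stable graph with the same properties near every point of the orbit.

Write $\Sigma(2c_t,z)=\kappa_tz^2+O(z^4)$. Invariance and (6) give

$$(\alpha+\eta H_t)\kappa_t-\eta bc_t=(\alpha-\eta bc_t^2)^2\kappa_{t+1}. \tag{7}$$

The $\kappa_t$ are bounded, so iterating (7) yields

$$\kappa_0(b)=\eta b\sum_{t\ge0}c_t\,\frac{\prod_{k<t}(\alpha-\eta bc_k^2)^2}{\prod_{k\le t}(\alpha+\eta H_k)} .$$

The series converges uniformly in $b$, so $\kappa_0$ is continuous.

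**Step 2: matching the cone.** At the starting point, the balanced cone has the expansion $s=z^2/2+O(z^4)$. We choose $b$ so that $\kappa_0=1/2$.

For $b=H_0$, bound the series geometrically, using $H_k\ge\Gamma\lambda$. For small $\lambda$ this gives

$$\kappa_0(H_0)\le\frac{\eta H_0}{\alpha+\eta\Gamma\lambda-\alpha^2(\alpha-\eta\Gamma\lambda)}\le\frac{\Gamma+1/4}{2\Gamma+1}<\frac12 .$$

For $b=\bar b$, Fatou's lemma gives

$$\liminf_{\lambda\to0}\kappa_0(\bar b)\ge\eta\bar b\sum_{t\ge0}(1-\eta\bar b)^{2t}=\frac1{2-\eta\bar b}>\frac12 .$$

The last inequality is where discreteness enters. For every small $\lambda$ we can thus fix $b\in(H_0,\bar b)$ with $\kappa_0(b)=1/2$.

**Step 3: from contact to containment.** Take the balanced lift of $(x,y)$ near $(-1,0)$, and apply (6) with the field $(h,-my)$. The quantity $s^+-\Sigma(n^+,z^+)$ is smooth, even in $y$, and zero at $y=0$. It therefore equals $y^2\Theta(x,y,h,m)$, with $\Theta$ smooth and even in $y$. Expanding (6) gives

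$$\Theta(-1,0,H_0,m)=\tfrac12(\alpha+\eta H_0)-\eta m-\kappa_1(\alpha-\eta m)^2 .$$

By (7), this vanishes at $m=b$, and its $m$-derivative there is

$$\frac{\eta^2(H_0-b)}{\alpha-\eta b}\ne0.$$

The implicit function theorem gives a smooth solution $m(x,y,h)$ of $\Theta=0$. It is even in $y$ and satisfies $m(-1,0,H_0)=b$.

To realize this field as a gradient, solve

$$\partial_yV=y\,m(x,y,-\partial_xV),\qquad V(x,0)=Q(x,0).$$

This first-order Cauchy problem is noncharacteristic, so the method of characteristics gives a unique smooth solution near $(-1,0)$ (Evans, 2010, §3.2). By uniqueness, $V$ is even in $y$. Also $\partial_y^2V(-1,0)=b$. Hence $V-Q$ and its derivatives through order two vanish at $(-1,0)$.

Let $\chi_r$ be a fixed smooth radial cutoff, rescaled to equal one within distance $r/2$ of $(-1,0)$ and zero beyond distance $r$. Set

$$\mathcal L_0=Q+\chi_r(V-Q).$$

The perturbation has $C^2$ norm $O(r)$, so $\mathcal L_0$ is strongly convex for small $r$. Take also $r<(1-c_1^2)/2$.

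For every $w$ close enough to $(-1,0)$, the first step from its balanced lift lands on the stable surface of $Q$, close to the ray point with gate $c_1$. The subsequent orbit under $Q$ stays uniformly close to the ray orbit and tends to zero. Its weights therefore avoid the support of $\chi_r$, so it is also the orbit under $\mathcal L_0$. At the origin the field is $(\Gamma\lambda,0)$.

**Step 4: larger cells.** For $w=(x,\mathbf y)$, use $V(x,\|\mathbf y\|)$ and $Q(x,\|\mathbf y\|)$. These are smooth because they are even in the second argument (Whitney, 1943). Their difference still vanishes through order two at $(-1,0)$, so the same cutoff works. By rotational symmetry, each run reduces to the size-two case. ∎
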